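# A short proof of asymptotic normality for a class of estimators of the second order parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deme, Gardes and Girard estimate the second order parameter ρ of a heavy-tailed distribution by solving an equation $\varphi(t)=Z_n$ on a set $J_0$ where φ is one-to-one. Their main theorem states that the solution is asymptotically Gaussian when the underlying statistics are, under smoothness and invariance conditions and provided that $\varphi'(\rho)\neq0$. We prove it by evaluating the equation at two points and applying the intermediate value theorem. The proof needs no preliminary consistency result, no inverse function theorem and no appeal to the delta method. We take ρ to be interior to $J_0$, a condition used tacitly in the original proof, and show by an example that it cannot simply be dropped. For arbitrary $J_0$, under the remaining hypotheses, the Gaussian limit is shown to hold exactly when the estimator is consistent.

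**Keywords:** Extreme-value theory; Second order parameter; Asymptotic normality; Estimating equation; Intermediate value theorem.

**AMS Subject Classifications** 62G32 - 62G20 - 62E20

## 1 Introduction

A distribution function $F$ is heavy-tailed when its tail quantile function has the form $F^{\leftarrow}(1-1/x)=x^\gamma\ell(x)$, with $\gamma>0$ and ℓ slowly varying. Inference on γ is biased because the ratio $\ell(\lambda x)/\ell(x)$ reaches one only in the limit. Under the usual second order condition, the speed of this convergence is described by a parameter $\rho<0$, see [7]. Estimates of ρ are therefore needed for bias correction and for threshold selection, and many are available, see for instance [1, 4, 5, 6].

Deme, Gardes and Girard [3] placed these proposals in a common scheme. A vector $T_n$ of tail statistics converges, after an unknown shift and rescaling, to a known function $f(\rho)$. An invariant function ψ removes the shift and the scale, and ρ is estimated by solving $\psi(f(t))=\psi(T_n)$. Their main result, Theorem 2 of [3], transfers asymptotic normality from $T_n$ to the solution. (Numbers refer to the preprint version of [3].) Its proof builds on a consistency theorem and a Taylor expansion, and then analyses the distribution function of the estimator term by term. The simplest alternative known to us is the textbook treatment of moment estimators [13, Theorem 4.1], which combines the inverse function theorem with the delta method.

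In this note, the inverse of $\psi\circ f$ is never studied. We write down the linear approximation that the estimator ought to have, and move a distance $\varepsilon/v_n$ to either side of it, where $v_n$ is the rate of convergence. The equation changes sign between these two points, so its solution lies between them. This gives existence, rate and limit law at once.

The device has a long history. Sign changes were used by Cramér [2] to locate a root of the likelihood equation, and by Huber [10] for monotone estimating equations. Centring a small neighborhood at the linear approximation, so that no separate consistency proof is needed, is the idea of Hjort and Pollard [9, Lemma 2] for convex criteria. The closest recent result we know is that of Teplitsky and Zimmerman [12, Theorem 1], who enclose a root near that of a surrogate equation by Brouwer's theorem. In analysis, implicit function theorems with differentiability at a single point are due to Halkin [8], and proofs based on intermediate values can be found in [11]. Our contribution is the resulting proof of the theorem of [3], together with a clarification of what must be assumed about the set on which the equation is solved.

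The results are stated in Section 2. Section 3 examines the condition on that set, and Section 4 compares the available arguments. All proofs are collected in Section 5.

## 2 Main results

We keep the notation and labels of [3]. Let $\rho<0$, $\mathbb I={}^t(1,\dots,1)\in\mathbb R^d$, $f:\mathbb R^-\to\mathbb R^d$ and $\psi:\mathbb R^d\to\mathbb R$. Given a random vector $T_n\in\mathbb R^d$ and real random variables $\omega_n\neq0$ and $\chi_n$, put
$$\varphi=\psi\circ f,\qquad Z_n=\psi(T_n),\qquad U_n=\omega_n^{-1}(T_n-\chi_n\mathbb I).$$
The structural assumptions are:

**(Ψ1)** $\psi(x+\lambda\mathbb I)=\psi(x)$ for every $x\in\mathbb R^d$ and $\lambda\in\mathbb R$.

**(Ψ2)** $\psi(\lambda x)=\psi(x)$ for every $x\in\mathbb R^d$ and $\lambda\neq0$.

**(Ψ3)** φ maps a set $J_0\subseteq\mathbb R^-$ bijectively onto an open interval $J$.

The first two give $Z_n=\psi(U_n)$. The third allows us to define the estimator
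$$\hat\rho_n=\begin{cases}\text{the unique } t\in J_0 \text{ such that }\varphi(t)=Z_n&\text{if } Z_n\in J,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
As in [3], $Z_n$ and $\hat\rho_n$ are understood to be measurable. Consistency relies on two further conditions:

**(T1)** $U_n\xrightarrow{\mathbb P}f(\rho)$.

**(Ψ4)** $f$ is continuous near ρ and ψ is continuous near $f(\rho)$.

**Theorem 1.** *Assume* **(T1)** *and* **(Ψ1)**–**(Ψ4)**. *If ρ is interior to $J_0$, then $\hat\rho_n\xrightarrow{\mathbb P}\rho$.*

For the limit law, these two conditions are strengthened:

**(T2)** For some sequence $v_n\to\infty$, vector $m(\rho)$ and matrix Σ,
$$W_n:=v_n(U_n-f(\rho))\xrightarrow{d}\mathcal N_d(m(\rho),\gamma^2\Sigma).$$

**(Ψ5)** $f$ is of class $C^1$ near ρ and ψ is of class $C^1$ near $f(\rho)$.

Under **(Ψ5)**, the chain rule gives $\varphi'(\rho)={}^tf'(\rho)\nabla\psi(f(\rho))$. We write
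$$m_\psi(\rho)={}^tm(\rho)\,\nabla\psi(f(\rho)),\qquad\sigma^2_\psi(\rho)={}^t\nabla\psi(f(\rho))\,\Sigma\,\nabla\psi(f(\rho)).$$

**Theorem 2.** *Assume* **(T2)**, **(Ψ1)**–**(Ψ3)** *and* **(Ψ5)**. *Suppose that ρ is interior to $J_0$ and that $\varphi'(\rho)\neq0$, and let $a=\nabla\psi(f(\rho))/\varphi'(\rho)$. Then*
$$v_n(\hat\rho_n-\rho)-{}^ta\,W_n\xrightarrow{\mathbb P}0,\tag{2}$$
*and consequently*
$$v_n(\hat\rho_n-\rho)\xrightarrow{d}\mathcal N\left(\frac{m_\psi(\rho)}{\varphi'(\rho)},\frac{\gamma^2\sigma_\psi^2(\rho)}{(\varphi'(\rho))^2}\right).\tag{3}$$

The limit (3) is the conclusion of Theorem 2 in [3], and a zero variance is allowed. The proof of (2) uses less than is assumed. In place of **(T2)** and **(Ψ5)**, it is enough that $v_n\to\infty$, that $W_n$ be bounded in probability, that ψ be differentiable at $f(\rho)$, and that φ be continuous near ρ and differentiable at ρ.

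## 3 The condition on $J_0$

Theorem 2 of [3] is printed with the hypothesis $\rho\in J_0$, where we ask that ρ be interior to $J_0$. The two agree when $J_0$ is open, and also when $J_0=\mathbb R^-$, since $\rho<0$. They agree as well when $J_0$ is an interval on which φ is continuous: φ is then strictly monotone on $J_0$, so $J_0$ is open because $J$ is. These cases cover the applications in [3].

The original proofs use interiority when they treat $\varphi^{-1}$ as continuous and monotone near $\varphi(\rho)$. Without it, the printed statement is false.

**Example 1.** *Let $d=3$, $\rho=-1$ and $f(t)={}^t((t+2)^2,1,0)$. Let $\psi(x)=(x_1-x_3)/(x_2-x_3)$ if $x_2\neq x_3$, and $\psi(x)=0$ otherwise. Then $\varphi(t)=(t+2)^2$ maps*
$$J_0=(-4,-3)\cup(-2,-1]$$
*bijectively onto $J=(0,4)$. Conditions* **(Ψ1)**–**(Ψ5)** *hold, $\rho\in J_0$ and $\varphi'(\rho)=2$. With ξ standard Gaussian, the vector $T_n={}^t(1+\gamma\xi/\sqrt n,1,0)$ satisfies* **(T1)** *and* **(T2)** *for $\omega_n=1$, $\chi_n=0$ and $v_n=\sqrt n$. However,*
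$$\mathbb P(\hat\rho_n<-3)=\mathbb P(1<Z_n<4)\to1/2,$$
*so $\hat\rho_n$ is not even consistent.*

The next result describes what remains true under the printed hypotheses.

**Proposition 1.** *Assume* **(T2)**, **(Ψ1)**–**(Ψ3)** *and* **(Ψ5)**, *with $\rho\in J_0$ and $\varphi'(\rho)\neq0$.*

*(i) The convergence (3) holds if and only if $\hat\rho_n\xrightarrow{\mathbb P}\rho$.*

*(ii) If ρ is not interior to $J_0$, there is a sequence $T_n$ satisfying* **(T2)**, *with the same $f$ and with $\Sigma=0$, for which (3) fails.*

Thus, given the other hypotheses, interiority is necessary and sufficient for (3) to hold for all sequences satisfying **(T2)**. Moreover, part (i) covers every individual case in which the printed statement is true.

## 4 Comparison of the arguments

The proof in [3] first establishes consistency and a limit law for $Z_n$. It then splits the distribution function of $v_n(\hat\rho_n-\rho)$ into four terms, distinguishes the two directions of monotonicity of φ, and invokes uniform convergence of distribution functions. None of these steps appears in our proof of Theorem 2.

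The textbook argument is brief on the page because it quotes two theorems. Written out in the present scalar setting, it has five steps:

1. φ is strictly monotone near ρ and maps a neighborhood of ρ onto a neighborhood of $\varphi(\rho)$, by the intermediate value theorem.
2. Its inverse is continuous there.
3. Its inverse is differentiable at $\varphi(\rho)$.
4. Hence $g=\varphi^{-1}\circ\psi$ is differentiable at $f(\rho)$, and $\hat\rho_n=g(U_n)$ with probability tending to one.
5. A first order expansion of $g$, tightness and Slutsky's lemma give the limit.

Our proof keeps one use of the intermediate value theorem and step 5, with the expansion applied to the given functions φ and ψ. The monotonicity in step 1 and all of steps 2 to 4 are removed.

Beyond elementary calculus, we use only three basic facts [13, Chapter 2]. Continuous maps preserve convergence in probability and in distribution. A sequence converging in distribution is bounded in probability. Finally, adding a term that tends to zero in probability does not change a limit in distribution (Slutsky's lemma).

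## 5 Proofs

In both theorems, there is an open interval $I$ with $\rho\in I\subseteq J_0$ on which φ is continuous. For $s<t$ in $I$,
$$(\varphi(s)-Z_n)(\varphi(t)-Z_n)<0\quad\Longrightarrow\quad s<\hat\rho_n<t.\tag{4}$$
Indeed, the intermediate value theorem gives $r\in(s,t)\subseteq J_0$ with $\varphi(r)=Z_n$. Hence $Z_n\in J$, and $\hat\rho_n=r$ by (1). Each theorem follows from a choice of $s$ and $t$, and neither proof uses the other.

**Proof of Theorem 1.** Take $\varepsilon>0$ such that $\rho\pm\varepsilon\in I$. Since φ is continuous and one-to-one on $I$, the value $\varphi(\rho)$ lies strictly between $\varphi(\rho-\varepsilon)$ and $\varphi(\rho+\varepsilon)$. As $Z_n=\psi(U_n)\xrightarrow{\mathbb P}\varphi(\rho)$, so does $Z_n$ with probability tending to one. By (4), $\mathbb P(|\hat\rho_n-\rho|<\varepsilon)\to1$. ■

**Proof of Theorem 2.** Fix $\varepsilon,M>0$ and set $t_n^\pm(w)=\rho+({}^ta\,w\pm\varepsilon)/v_n$. Recall that $\psi(f(\rho))=\varphi(\rho)$ and $\nabla\psi(f(\rho))=\varphi'(\rho)a$. By the definition of the derivative, uniformly in $\|w\|\le M$,
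$$\begin{aligned}
\varphi(t_n^\pm(w))&=\varphi(\rho)+\varphi'(\rho)({}^ta\,w\pm\varepsilon)/v_n+o(1/v_n),\\
\psi(f(\rho)+w/v_n)&=\varphi(\rho)+\varphi'(\rho)\,{}^ta\,w/v_n+o(1/v_n).
\end{aligned}$$
The first line minus the second equals $(\pm\varepsilon\varphi'(\rho)+o(1))/v_n$. So, for $n$ beyond a nonrandom $n_0$ and all $\|w\|\le M$, the points $t_n^\pm(w)$ lie in $I$ and the two differences have opposite signs.

Now $Z_n=\psi(f(\rho)+W_n/v_n)$. For $n\ge n_0$, (4) therefore gives $t_n^-(W_n)<\hat\rho_n<t_n^+(W_n)$ whenever $\|W_n\|\le M$. It follows that
$$\limsup_{n\to\infty}\mathbb P\left(|v_n(\hat\rho_n-\rho)-{}^ta\,W_n|\ge\varepsilon\right)\le\limsup_{n\to\infty}\mathbb P(\|W_n\|>M).$$
The right-hand side tends to zero as $M\to\infty$, because $W_n$ is bounded in probability. This proves (2). Since ${}^ta\,W_n\xrightarrow{d}\mathcal N({}^ta\,m(\rho),\gamma^2\,{}^ta\,\Sigma\,a)$, Slutsky's lemma yields (3). ■

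**Proof of Proposition 1.** By **(Ψ5)**, there is an open interval $N$ with $\rho\in N\subset(-\infty,0)$ on which $\varphi'$ is continuous and does not vanish. Then φ maps $N$ bijectively onto the open interval $\varphi(N)$.

(i) Since $v_n\to\infty$, (3) implies consistency. Conversely, let $\tilde\rho_n$ be the estimator (1) built with $(N,\varphi(N))$ in place of $(J_0,J)$. Theorem 2 applies to $\tilde\rho_n$. On the event $\{\hat\rho_n\in N\}$ we have $\hat\rho_n\neq0$, hence $\varphi(\hat\rho_n)=Z_n$, and so $\hat\rho_n=\tilde\rho_n$. If $\hat\rho_n$ is consistent, this event has probability tending to one, and (3) follows.

(ii) Choose $t_n\in N\setminus J_0$ with $t_n\to\rho$, and note that $t_n\neq\rho$. Put $T_n=f(t_n)$, $\omega_n=1$, $\chi_n=0$ and $v_n=|t_n-\rho|^{-1/2}$. Differentiability of $f$ at ρ gives $W_n\to0$, so **(T2)** holds with $m(\rho)=0$ and $\Sigma=0$. For large $n$, $Z_n=\varphi(t_n)$ lies in $J$, which is open and contains $\varphi(\rho)$. Then $\hat\rho_n\in J_0$ differs from $t_n$ but has the same image under φ. Since φ is one-to-one on $N$, this forces $\hat\rho_n\notin N$, and (3) fails. ■
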